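# Online learning of quantum processes at the classical rate: oblivious adversaries and long horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a quantum process that the learner can neither control nor assume to be stationary. In each of $T$ rounds the learner commits to one of $m$ projector-valued hypotheses, and then receives a classical input and a single copy of the output state. The inputs and states are arbitrary, but fixed in advance. We prove that a learner with quantum memory achieves regret $O(\sqrt{T\log m})$ in every finite dimension, once $T$ exceeds a fixed power of $\log m$. This is optimal even for commuting hypotheses, so in this regime incompatibility and measurement disturbance cost only a constant factor. For shorter horizons the cost is at most $O((\log\log m)^{3/2})$. The main tool turns $n$ non-identical states into nearly unbiased quantum estimators of $m$ sums of expectation values, with variance $O(n)$ and commutators of norm at most $n^{3/5}$, provided $n$ exceeds a fixed power of $\log m$. We make no claim of computational efficiency.

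## I. Introduction

An observer of a natural quantum process rarely decides what goes into it. Fanizza, Quek and Rosati [1] built a statistical learning theory for this situation, in which the inputs are independent random variables and each output is available once. But a source that cannot be controlled need not be random or stationary. It may drift or switch abruptly, and the observer may have to act while it is running.

Classical learning theory handles this case with no loss in rate. On every data sequence, exponential weights performs within $O(\sqrt{T\log m})$ of the best of $m$ hypotheses [2]. To do so it evaluates every hypothesis on every sample, and it consults the entire past in every round.

Neither step is available for quantum data. The hypotheses are incompatible measurements, and consulting a stored sample disturbs it. Measuring only the chosen hypothesis turns the task into a bandit problem, with regret of order $\sqrt{Tm}$ up to a logarithm [3]. We show that quantum memory restores the full classical rate.

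### A. Setting

Let $\mathcal H$ be a Hilbert space of any finite dimension. A hypothesis class consists of $m\ge2$ known maps $x\mapsto\Pi_k(x)$ from inputs to projectors on $\mathcal H$. Everything below also holds for effects $0\le\Pi_k(x)\le\mathbf 1$.

An *oblivious adversary* fixes a sequence $(x_t,\rho_t)_{t=1}^T$ of inputs and states. The learner knows $T$. In round $t$ it announces an index $k_t\in[m]$, and then receives $x_t$ and one copy of $\rho_t$. It may store systems and measure them jointly. Define
$$E_{t,k}=\Pi_k(x_t),\qquad f_t(k)=\mathrm{Tr}[\rho_tE_{t,k}],\qquad \mathrm{Reg}=\max_k\sum_{t=1}^Tf_t(k)-\sum_{t=1}^Tf_t(k_t).$$
The rewards $f_t(k)$ are never revealed. The loss $1-f_t(k)$ is the one used in [1], whose setting is the special case of independent, identically distributed $x_t$ with $\rho_t=\rho(x_t)$.

### B. Results

**Theorem 1 (Classical regret from quantum data).** *There are universal constants $C,c_0$ with the following property. If $T\ge(c_0\ln m)^{c_0}$, then every class of $m$ hypotheses has a learner such that, against every oblivious adversary,*
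$$\mathrm{Reg}\le C\sqrt{T\ln m},$$
*both in expectation and with probability at least $1-1/m$.*

Diagonal projectors reproduce classical prediction with expert advice, which requires regret $\Omega(\sqrt{T\ln m})$ [2]. Theorem 1 therefore determines the worst-case regret up to a constant in its range of horizons. Duplicating hypotheses gives failure probability $\delta$, with $m$ replaced by $\lceil m/\delta\rceil$ in both the bound and the condition on $T$.

The exponent $c_0$ produced by the proof is large. A second algorithm covers the remaining horizons with a small overhead.

**Theorem 2 (All horizons).** *For every $T$ and every class of $m$ hypotheses there is a learner such that, against every oblivious adversary,*
$$\mathbb E\,\mathrm{Reg}\le C\sqrt{T\ln m}\,(\ln\ln 8m)^{3/2}.$$

Theorem 1 rests on a statement about product states. The natural estimators $\sum_{s\le n}E_{s,k}$ have variance $O(n)$, but their commutators can also be of order $n$. We keep the variance and make the commutators polynomially smaller.

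**Theorem 3 (Almost commuting estimators).** *There are universal constants $C,c_1$ with the following property. Let $n\ge(c_1\ln m)^{c_1}$, and let $E_{s,k}$ be effects for $s\in[n]$ and $k\in[m]$. There is a quantum instrument on $\mathcal H^{\otimes n}$ whose classical outcome specifies numbers $y_k$ and Hermitian operators $F_k$ on the output system, such that:*

1. *For every outcome and all $i,j,k$,*
$$\|F_k\|,\quad\|[F_j,F_k]\|,\quad\|[F_i,[F_j,F_k]]\|\ \le\ n^{3/5}.$$
2. *For every input $\rho_1\otimes\dots\otimes\rho_n$ there is a set $\mathcal G$ of outcomes, of probability at least $1-(mn)^{-4}$, such that for all $k$ and all $|\lambda|\le n^{-3/5}/2$,*
$$\mathbb E\Big[1_{\mathcal G}\big\langle e^{\lambda(y_k+F_k-r_k)}\big\rangle\Big]\le e^{C\lambda^2n+|\lambda|},\qquad r_k=\sum_s\mathrm{Tr}[\rho_sE_{s,k}].$$

*Here $\langle\cdot\rangle$ is the expectation in the output state conditioned on the outcome.*

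### C. Related work

Ref. [1] performs empirical risk minimization on non-identical states through threshold search. It selects one hypothesis after all the data have arrived. In our setting the same data must support decisions throughout the run.

In online learning of quantum states and processes [4,5], the learner receives classical approximations of the relevant probabilities. In multi-armed quantum bandits [6], it sees the outcome of the observable it chose. Online shadow tomography [7] answers sequential queries about identical copies of one state.

Jeronimo, Huang and Liu [8] and Grewal, Pelecanos, Spilecki, Tang and Wright [9] proved that $O(\epsilon^{-2}\log^2m)$ copies suffice for shadow tomography in any dimension. Using estimates of this quality on consecutive blocks, and running exponential weights over the blocks, gives regret $T^{3/4}$ up to logarithms. We use their theorem only for a coarse preliminary step. Section V also adapts the recovery measurement and minimax argument of [8,9].

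Several other ingredients have precedents. Cancelling commutators with a conjugate ancilla is the mechanism of heterodyne detection [10], and conjugate copies were used for learning in [11]. Ogata [12] approximated macroscopic observables by commuting ones, asymptotically for fixed $m$ and dimension. That an oblivious adversary allows infrequent resampling is familiar from lazy online algorithms [13]. Our sampler records the first click of a quantum jump process, and is related to the random sequential measurements of [14]. The dyadic schedule of Section V is the one used in private continual counting [15].

### D. Technical overview

The learner represents the weights of exponential weights by operators $e^{X_k}$ on its memory, with learning rate $\eta=\sqrt{\ln m/T}$. The proof of Theorem 1 has three parts.

*Few consultations.* Once in every $\Theta(1/\eta)$ rounds the learner samples two hypotheses from the weights. Until the next consultation it chooses between these two, using a larger learning rate. An inequality on triples shows that this performs as well as updating all $m$ weights.

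*Second-order disturbance.* We choose a sampler whose disturbance is quadratic in commutators and linear in double commutators. It then suffices for these to be $O(\sqrt\eta)$ and $O(\eta)$ respectively. For raw data the commutators can be of order $\ln m$.

*Making old data almost commute.* We estimate each completed block coarsely and attach ancillas in the transposed estimated state. This cancels the means of all short nested commutators. A smooth cutoff then turns small means into small operator norms. The coarse estimate affects only the commutators. Its error does not enter the bias or the variance, so its logarithmic losses never reach the regret.

### E. Outlook

We do not know whether the factor $(\log\log m)^{3/2}$ is needed for short horizons. Our proofs also do not cover adversaries who react to the learner's choices, since the algorithm of Theorem 1 keeps the same pair of hypotheses for many rounds.

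## II. Preliminaries

We write $\|\cdot\|$ for the operator norm or the Euclidean norm, $D$ for relative entropy, $\mathsf H$ for entropy and $I$ for mutual information. The letter $C$ and the symbols $O(\cdot)$, $\lesssim$, $\asymp$ refer to universal constants, which may change from line to line.

**Fact 1 (Hoeffding).** A random variable $Z$ with values in an interval of length $b$ satisfies $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2b^2/8}$. This includes outcomes of observables.

**Fact 2 (Baker–Campbell–Hausdorff–Dynkin formula).** For each $q$ there is a constant $C_q$ such that matrices $z_1,\dots,z_q$ of norm at most $1/(4C_q)$ satisfy
$$e^{z_1}\cdots e^{z_q}=\exp\Big(\sum_iz_i+\tfrac12\sum_{i<j}[z_i,z_j]+\s_{l\ge3}P_l\Big).$$
Here $P_l$ is a universal linear combination of the commutators $[z_{i_1},[z_{i_2},\dots[z_{i_{l-1}},z_{i_l}]\dots]]$, whose coefficients have absolute sum at most $C_q^l$.

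**Fact 3 (Shadow tomography [8,9]).** For any $M$ effects in any finite dimension, a measurement on $O(\epsilon^{-2}\log M\log(M/\delta))$ copies of a state estimates all their expectations within $\epsilon$, with probability at least $1-\delta$.

**Fact 4 (Lieb [16]).** For positive definite matrices $A,B,\omega$,
$$\mathrm{Tr}\,e^{\ln A+\ln B-\ln\omega}\le\int_0^\infty\mathrm{Tr}\big[A(\omega+v)^{-1}B(\omega+v)^{-1}\big]\,dv.$$

## III. Almost commuting estimators for product states

### A. Coarse estimation on non-identical states

**Lemma 1.** *Let $O_{s,v}$, for $v\in[M]$, be effects on at most $n$ systems in an unknown product state. With probability at least $1-\delta$, one measurement estimates every sum $o_v=\sum_s\mathrm{Tr}[\rho_sO_{s,v}]$ within $C\sqrt n\ln^5(2Mn/\delta)$.*

*Proof.* Put $l=\ln(2Mn/\delta)$. By Fact 3, some number $p=O(l^2)$ of copies suffices to estimate $M(n+1)$ effects within $1/4$ with failure probability $\delta/4$.

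Assign the systems independently and uniformly to $p^2$ groups. By Hoeffding's inequality, with probability at least $1-\delta/2$ the contribution of every group to every $o_v$ lies within $b=C\sqrt{nl}$ of $o_v/p^2$. Fix such an assignment.

For $t\in\{0,\dots,n\}$, let the test $(v,t)$ measure $O_{s,v}$ on each system of a group, and accept if at least $t$ systems accept. On every group, its acceptance probability is at least $0.9$ if $t\le o_v/p^2-2b$, and at most $0.1$ if $t\ge o_v/p^2+2b$. The same holds on the uniform mixture of the labelled groups.

Taking $p$ copies of this mixture amounts to drawing $p$ groups with replacement, and the draws are distinct with probability at least $1/2$. So the measurement of Fact 3, applied to $p$ distinct random groups, fails with probability at most $\delta/2$. For each $v$, output $p^2$ times the largest $t$ whose estimate exceeds $1/2$. The error is at most $p^2(2b+1)$. ∎

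### B. Mirror systems

Define *words* recursively. Each $k\in[m]$ is a word of length one, and two words $u,v$ form a word $(u,v)$ of length $|u|+|v|$. Set
$$E_{s,(u,v)}=i[E_{s,u},E_{s,v}].$$
These operators are Hermitian, and $\|E_{s,v}\|\le2^{|v|-1}$. Call a word *short* if its length is at most $20$. There are $M=O(m^{20})$ short words. Put
$$\Lambda=\ln(Mn^2),\qquad\zeta=n^{1/40},\qquad\hbar=n^{-1/2}.$$
By choosing $c_1$ large, we may assume that $\zeta$ exceeds every expression $C\Lambda^C$ that occurs below.

**Algorithm 1 (The instrument of Theorem 3).**

1. Put each system into a set $A$, independently with probability $1/2$.
2. Apply Lemma 1 to the other systems, with effects $(\mathbf 1+2^{-|v|}E_{s,v})/2$ and $\delta=(mn)^{-4}/2$. This estimates $\sum_{s\notin A}\mathrm{Tr}[\rho_sE_{s,v}]$ for all short $v$.
3. Choose states $(\sigma_s)_{s\in A}$ for which the sums $\sum_{s\in A}\mathrm{Tr}[\sigma_sE_{s,v}]$ are closest to these estimates in the maximum norm.
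4. Output the untouched systems in $A$, each with a *mirror system* prepared in the state $\sigma_s^{\mathsf T}$.

Call a system together with its mirror a *site*, and define
$$Y_v=\sum_{s\in A}\big(E_{s,v}\otimes\mathbf 1-\mathbf 1\otimes E_{s,v}^{\mathsf T}\big),\qquad a_v=\frac{Y_v}{\sqrt n\,\zeta^{|v|}}.$$
The map $E\mapsto-E^{\mathsf T}$ preserves commutators, so
$$i[a_u,a_v]=\hbar\,a_{(u,v)}.\tag{1}$$
Every site term of every $a_v$ has norm at most $\tau=2/(\sqrt n\,\zeta)$. The quantity $n\tau^2=4/\zeta^2$ is as small as we wish. If $v$ is not short, then $\|a_v\|\le\sqrt n\,(2/\zeta)^{21}\le1$.

By Hoeffding's inequality, the true sums over $A$ and over its complement differ by $O(\sqrt{n\Lambda})$ for all short words, except with probability $(mn)^{-4}/2$. The true states are candidates in step 3. Hence, on an event $\mathcal G$ of probability at least $1-(mn)^{-4}$, every short word satisfies
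$$|\langle Y_v\rangle|=\Big|\sum_{s\in A}\mathrm{Tr}[(\rho_s-\sigma_s)E_{s,v}]\Big|\le C\sqrt n\,\Lambda^5,\qquad\text{and so}\qquad|\langle a_v\rangle|\le1.\tag{2}$$

### C. From small means to small norms

Let $a_\alpha$ range over the $2M$ operators $\pm a_v$ with $v$ short. Define
$$g_\alpha=e^{a_\alpha-\Lambda},\qquad H=\sum_\alpha g_\alpha^2,\qquad Q=(\mathbf 1+H)^{-1},\qquad\tilde a_k=Q^{10}a_kQ^{10}.$$

**Lemma 2 (Cutoff).** *For all $i,j,k\in[m]$,*
$$\|\tilde a_k\|\le2\Lambda,\qquad\|[\tilde a_j,\tilde a_k]\|\le C\Lambda^C\hbar,\qquad\|[\tilde a_i,[\tilde a_j,\tilde a_k]]\|\le C\Lambda^C\hbar^2.$$

The difficulty is that $H$ has $2M$ terms, while we can afford only powers of $\log M$. The bookkeeping below is modelled on pseudodifferential calculus.

*Proof.* **Step 1: reordering exponentials.** Let $\mathfrak g$ be the complex span of all the $a_v$, each regarded as the tuple of its site terms. For $c\in\mathfrak g$, let $|c|$ be the infimum of $\sum_v|t_v|$ over the representations $c=\sum_vt_va_v$. The site terms of $c$ have norm at most $\tau|c|$, and (1) gives $|[c,c']|\le\hbar|c||c'|$.

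Take a bounded number of elements $z_i\in\mathfrak g$ with $|z_i|=O(1)$ and $\sum_iz_i=0$. Applying Fact 2 at each site gives $e^{z_1}\cdots e^{z_q}=e^c$, where $c\in\mathfrak g$ and
$$|c|=O(\hbar),\qquad\Big|c-\tfrac12\sum_{i<j}[z_i,z_j]\Big|=O(\hbar^2),\qquad\|c\|=O(n\tau^2).\tag{3}$$
This has the following consequence.

**(R)** Let $P$ be a product of boundedly many exponentials of elements $z\in\mathfrak g$ with $|z|=O(1)$. Distribute its factors, in any order, into two products $P_1$ and $P_2$. Then $P=P_1UP_2$ with $\|U-\mathbf 1\|\le1/2$.

Indeed, (3) applies to $U=P_1^{-1}PP_2^{-1}$. Scalar factors such as $e^{-\Lambda}$ cancel in $U$.

**Step 2: a scale of norms.** For an integer $s$, put $\|\phi\|_s=\|(\mathbf 1+H)^{s/2}\phi\|$. All indices $s$, and all lengths of tuples below, are bounded by a universal constant. For a tuple $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_j)$, write $g_{\boldsymbol\alpha}=g_{\alpha_1}\cdots g_{\alpha_j}$.

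By (R) we have $H^j=\sum_{|\boldsymbol\alpha|=j}g_{\boldsymbol\alpha}^\dagger U_{\boldsymbol\alpha}g_{\boldsymbol\alpha}$, where the Hermitian part of each $U_{\boldsymbol\alpha}$ lies between $1/2$ and $3/2$. Thus, for $s\ge0$,
$$\|\phi\|_s^2\asymp\sum_{|\boldsymbol\alpha|\le s}\|g_{\boldsymbol\alpha}\phi\|^2.\tag{4}$$
We deduce, again for $s\ge0$, that
$$\sum_{|\boldsymbol\beta|=j}\|g_{\boldsymbol\beta}\phi\|_s^2\lesssim\|\phi\|_{s+j}^2,\qquad
\Big\|\sum_{|\boldsymbol\beta|=j}g_{\boldsymbol\beta}^\dagger\phi_{\boldsymbol\beta}\Big\|_s^2\lesssim\sum_{|\boldsymbol\beta|=j}\|\phi_{\boldsymbol\beta}\|_{s+j}^2.\tag{5}$$
The first bound is immediate from (4). For the second, use (4) and expand the squares. By (R), each resulting term obeys
$$\big|\langle\phi_{\boldsymbol\beta}|g_{\boldsymbol\beta}g_{\boldsymbol\alpha}^\dagger g_{\boldsymbol\alpha}g_{\boldsymbol\gamma}^\dagger|\phi_{\boldsymbol\gamma}\rangle\big|\le\tfrac32\,\|g_{\boldsymbol\alpha}g_{\boldsymbol\gamma}\phi_{\boldsymbol\beta}\|\,\|g_{\boldsymbol\alpha}g_{\boldsymbol\beta}\phi_{\boldsymbol\gamma}\|.$$
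Summing, and applying Cauchy–Schwarz and (4), proves the bound.

Say that an operator $B$ has *order $o$ and size $b$* if $\|B\phi\|_s\lesssim b\|\phi\|_{s+o}$ for $s\ge0$. Under products, orders add and sizes multiply. We need three examples.

**(a)** *Every $c\in\mathfrak g$ has order 1 and size $\Lambda|c|$.* The inequality $t^2\le2\Lambda^2+2e^{2(|t|-\Lambda)}$ gives $a_v^2\le2\Lambda^2(\mathbf 1+H)$ for short $v$. This also holds for the other words, since then $\|a_v\|\le1$. Hence $\|c\phi\|\le2\Lambda|c|\,\|\phi\|_1$. Moreover, $g_{\boldsymbol\alpha}c=c'g_{\boldsymbol\alpha}$ for some $c'\in\mathfrak g$ with $|c'|\le2|c|$. Now apply (4) and (5). The same estimate gives $\|\tilde a_k\|\le2\Lambda$.

**(b)** *For $c$ as in (3) and $0\le t\le1$, the operator $e^{tc}$ has order 0 and size 1.* Its operator norm is at most 2, and (R) moves it past $g_{\boldsymbol\alpha}$.

**(c)** *For complex $z$ with $|z|=1/\Lambda$, the operator $e^{za_k}$ has order 1 and size 1.* The inequality $e^{2|t|/\Lambda}\le e^2(1+e^{2(|t|-\Lambda)})$ gives $\|e^{za_k}\phi\|\le e\|\phi\|_1$, and (R) applies again.

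**Step 3: brackets.** A *$j$-bracket* is an operator $[B_1,B_2]$ for $j=1$, or $[B_1,[B_2,B_3]]$ for $j=2$, where each $B_l$ is $H$ or one of $a_1,\dots,a_m$. We claim that a $j$-bracket has order 8 and size $\Lambda^5\hbar^j$.

Expand each $H$ as $\sum_\beta g_\beta^2$, and each $a_k$ by Cauchy's formula
$$a_k=\Lambda\int_0^1e^{-2\pi it}\exp(e^{2\pi it}a_k/\Lambda)\,dt.$$
Up to a factor of at most $\Lambda^3$ and an average over phases, the bracket becomes a sum of brackets of exponentials. The sum runs over tuples $\boldsymbol\beta$ with one entry for each occurrence of $H$. Write each summand as
$$g_{\boldsymbol\beta}^\dagger\,D_{\boldsymbol\beta}\,P\,g_{\boldsymbol\beta},$$
where $P$ is the product of the factors $e^{za_k}$. Then $D_{\boldsymbol\beta}=\sum_l\pm e^{c_l}$ is a signed sum of $2^j$ products of the form (3), and the signs sum to zero.

For $j=1$ this gives $D_{\boldsymbol\beta}=\sum_l\pm c_l\int_0^1e^{tc_l}dt$, which has order 1 and size $\Lambda\hbar$.

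For $j=2$, view $D_{\boldsymbol\beta}$ as a formal series in the exponents. It starts in degree three, because it contains a double commutator of exponentials as a factor. So the quadratic parts $c_l^{(2)}$ of the $c_l$ cancel, and
$$D_{\boldsymbol\beta}=\sum_l\pm\Big(c_l-c_l^{(2)}+c_l^2\int_0^1(1-t)e^{tc_l}dt\Big).$$
By (3), (a) and (b), this has order 2 and size $\Lambda^2\hbar^2$.

By (5) and (c), each occurrence of $H$ adds 2 to the order, and each $a_k$ adds 1. This proves the claim.

**Step 4: conclusion.** The brackets and the $a_k$ are Hermitian or anti-Hermitian. By duality, their bounds also give $\|B\phi\|_{-s-8}\lesssim b\|\phi\|_{-s}$ for $s\ge0$. The norms increase with $s$, so $\|B\phi\|_{s-16}\lesssim b\|\phi\|_s$ for indices $s$ of either sign. In addition, $\|Q\phi\|_{s+2}=\|\phi\|_s$.

Expand the commutators in the statement using the Leibniz rule and $[Q,B]=-Q[H,B]Q$. This gives boundedly many products. Each has at least 40 factors $Q$ and at most five other factors, which are brackets or operators $a_k$.

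For the single commutator, each product contains one 1-bracket. For the double commutator, each contains two 1-brackets or one 2-bracket. The factors $Q$ gain at least 80 in the index $s$, and the other factors lose at most 80. The stated operator norm bounds follow. ∎

### D. Proof of Theorem 3

Run Algorithm 1 and set
$$y_k=2\sum_{s\in A}\mathrm{Tr}[\sigma_sE_{s,k}],\qquad F_k=2Q^{10}Y_kQ^{10}=2\sqrt n\,\zeta\,\tilde a_k.$$
By Lemma 2, all three norms in part 1 are at most $C\Lambda^C\sqrt n\,\zeta^3\le n^{3/5}$.

For part 2, fix an outcome in $\mathcal G$. The output state is a product over sites. Fact 1 and (2) give $\langle e^{2a_\alpha}\rangle\le e^{2+2n\tau^2}\le e^3$, and hence $\langle H\rangle=O(n^{-4})$. For a purification $\Psi$ of the output state,
$$\|(\mathbf 1-Q^{10})\Psi\|^2\le10\langle H\rangle=O(n^{-4}).$$
Let $\mu=2\langle Y_k\rangle$. Since $\|Y_k\|\le2n$, we obtain
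$$\langle F_k\rangle=\mu+O(1/n),\qquad\|F_k\Psi\|\le2\|Y_k\Psi\|+O(1/n).$$
Therefore $\langle(F_k-\mu)^2\rangle\le4\,\mathrm{Var}(Y_k)+O(1)=O(n)$.

In the stated range of $\lambda$ we have $\|\lambda(F_k-\mu)\|\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ then gives
$$\langle e^{\lambda(F_k-\mu)}\rangle\le e^{|\lambda|+C\lambda^2n}.$$
Finally, $y_k+\mu=2\sum_{s\in A}\mathrm{Tr}[\rho_sE_{s,k}]$, in which the coarse estimate has cancelled. This is a sum of independent bounded variables with total mean $r_k$, so Fact 1 completes the proof. ∎

## IV. Online learning at the classical rate

### A. Sampling a pair of hypotheses

Given Hermitian operators $X_1,\dots,X_m$, put
$$A_{ij}=e^{(X_i+X_j)/2},\qquad\Gamma=\sum_{i,j}A_{ij}^2,\qquad\hat\varrho=\int_0^\infty e^{-t\Gamma/2}\varrho\,e^{-t\Gamma/2}dt.$$
The *pair sampler* has outcomes $(i,j)\in[m]^2$ and unnormalized post-measurement states $A_{ij}\hat\varrho A_{ij}$. Since $\frac12\{\Gamma,\hat\varrho\}=\varrho$, every operator $O$ satisfies
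$$\mathrm{Tr}[\varrho O]=\sum_{i,j}\mathrm{Tr}\big[\hat\varrho\,\tfrac12\{A_{ij}^2,O\}\big].\tag{6}$$
The case $O=\mathbf 1$ shows that the sampler is a valid instrument.

**Lemma 3 (Second-order disturbance).** *There is a universal $\theta_0>0$ with the following property. Up to additive real scalars, let $X=\sum_uX^u$ and $Y=\sum_uY^u$, where $X^u,Y^u$ are Hermitian, act on the tensor factor $u$, and have norm at most $\theta_0$. Suppose that*
$$\|[X,Y]\|^2+\sum_u\Big(\|[X^u,[X^u,Y^u]]\|+\|[Y^u,[X^u,Y^u]]\|\Big)\le\varepsilon\le\theta_0.$$
*Then*
$$e^{-C\varepsilon}\,e^{X/2}e^Ye^{X/2}\ \le\ e^{X+Y}\ \le\ e^{C\varepsilon}\,\tfrac12\{e^X,e^Y\}.\tag{7}$$

*Proof.* We may drop the scalars. Put $N=e^{-(X+Y)/2}$ and apply Fact 2 on each tensor factor. A nested commutator of $l\ge3$ entries $X^u,Y^u$ is bounded by $(2\theta_0)^{l-3}$ times one of the two double commutator norms. Hence
$$Ne^{X/2}e^Ye^{X/2}N=e^{R},\qquad Ne^Xe^YN=e^{[X,Y]/2+R'},\qquad\|R\|,\|R'\|\le C\varepsilon.$$
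The first operator is $\mathbf 1+O(\varepsilon)$. So is the Hermitian part of the second, because $[X,Y]$ is anti-Hermitian and $\|[X,Y]\|^2\le\varepsilon$. Multiply on both sides by $N^{-1}$. ∎

Suppose that (7) holds for an operator $Y$ and every $X=X_i+X_j$. Then (6) shows that the sampler nearly preserves $e^Y$:
$$\sum_{i,j}\mathrm{Tr}[A_{ij}\hat\varrho A_{ij}e^Y]\le e^{C\varepsilon}\,\mathrm{Tr}[\varrho e^Y].\tag{8}$$

Suppose next that (7) holds for every $Y=X_k$, and that numbers $c_{ijk}\ge0$ satisfy
$$c_{ijk}+c_{jki}+c_{kij}\le3.\tag{9}$$
The numbers $\mathrm{Tr}[\hat\varrho\,e^{X_i+X_j+X_k}]$ are nonnegative and symmetric in $i,j,k$. Using (7), (9) and (6), we get
$$\sum_{i,j,k}c_{ijk}\mathrm{Tr}[A_{ij}\hat\varrho A_{ij}e^{X_k}]\le e^{C\varepsilon}\sum_{i,j,k}\mathrm{Tr}[\hat\varrho\,e^{X_i+X_j+X_k}]\le e^{2C\varepsilon}\sum_k\mathrm{Tr}[\varrho e^{X_k}].\tag{10}$$

### B. Playing between two hypotheses

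Each incoming system receives an independent uniform *role* in $\{1,2,3\}$. Consider a window of at most $W=\lfloor1/(96\eta)\rfloor$ rounds and a fixed pair $(i,j)$.

If system $s$ has role 1, measure $E_{s,i}-E_{s,j}$ on it and let $\hat d_s$ be three times the outcome. Otherwise let $\hat d_s=0$. In round $s$, play $i$ with probability
$$\tfrac12+12\eta\sum_{u<s}\hat d_u,\tag{11}$$
and play $j$ otherwise. The sum runs over the current window, so (11) lies in $[0,1]$.

**Lemma 4.** *Let $R_k$ be the total reward of hypothesis $k$ in the window, and let $R$ be the learner's total reward. Put*
$$V_{ij}=\tfrac12(R_i+R_j)+6\eta(R_i-R_j)^2.$$
*Then $\mathbb Ee^{-4\eta R}\le e^{-4\eta V_{ij}+C\eta}$, and the numbers $c_{ijk}=e^{2\eta(R_k-V_{ij})}$ satisfy (9).*

*Proof.* The variables $\hat d_s$ are independent, with means $d_s=f_s(i)-f_s(j)$. Therefore
$$\mathbb ER=\tfrac12(R_i+R_j)+12\eta\sum_{u<s}d_ud_s=V_{ij}-6\eta\sum_sd_s^2.$$
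Given the $\hat d_s$, the reward is a sum of independent variables in $[0,1]$. Its conditional mean is affine in the $\hat d_s$, with coefficients of modulus at most $1/8$. Two applications of Fact 1, together with $\eta^2W\le\eta$, prove the first claim.

For the second claim, sum over the three cyclic orders of $(i,j,k)$. Write
$$u=R_k-\tfrac12(R_i+R_j),\qquad v=6\eta(R_i-R_j)^2,\qquad P=\sum(R_i-R_j)^2.$$
Then $\sum u=0$, $\sum u^2=3P/4$ and $\sum v=6\eta P$. Since $\eta W\le1/96$, we have $|2\eta(u-v)|\le1$ and $8\eta v\le1$. It follows that
$$\sum e^{2\eta(u-v)}\le3+\sum\big(2\eta u-\eta v+8\eta^2u^2\big)=3.\qquad∎$$

### C. The algorithm and the proof of Theorem 1

Set $\eta=\sqrt{\ln m/T}$ and $n=\lfloor\eta^{-3/2}\rfloor$. For large $c_0$, Theorem 3 applies to $n$, and we also have $\ln m\le n^{1/15}$ and $W\le n\le T\le n^2$.

Append rounds with zero rewards so that $n$ divides the horizon. This at most doubles $T$. Divide time into *blocks* of $n$ rounds, and each block into $\lceil n/W\rceil$ *windows* of at most $W$ rounds. There are $O(\eta T)$ windows in total.

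**Algorithm 2.** The memory carries two families of observables, both initially zero. The operators $\hat L_k$ describe the completed blocks. The operators $L_k=3\sum_sE_{s,k}$ are summed over the role-2 systems of the current block.

1. At the start of each window, apply the pair sampler with $X_k=\eta\hat L_k+2\eta L_k$.
2. Play the resulting pair by rule (11). Store the systems with roles 2 and 3.
3. At the end of a block, discard its role-2 systems. Apply Theorem 3 to its role-3 systems, padded to length $n$ by dummy systems with zero effects. Store the output and add $3(y_k+F_k)$ to $\hat L_k$.

*Proof of Theorem 1.* **Commutators.** We apply Lemma 3 with $X=X_i+X_j$, and with $Y$ equal to $\eta\hat L_k\pm2\eta L_k$ or to $-\eta\hat L_k$. The tensor factors are the completed blocks and the individual role-2 systems.

Apart from scalars, the local terms have norm $O(\eta n^{3/5})=O(n^{-1/15})$. By part 1 of Theorem 3,
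$$\|[X,Y]\|\lesssim\eta^2\Big(n+\frac Tn\,n^{3/5}\Big)\lesssim\sqrt\eta+n^{-2/5}\ln m\lesssim\sqrt\eta.$$
The double commutator norms sum to $O(\eta^3(n+Tn^{-2/5}))=O(\eta^{3/2})$. So (8) and (10) hold with $\varepsilon=O(\eta)$, for every history.

**Potentials.** We use the following running totals:

- $G$ is the learner's reward in the completed blocks, and $g$ is its reward so far in the current block.
- $r_k$ is the total reward of hypothesis $k$ so far.
- $b_k=3\sum_sf_s(k)$, summed over the role-3 systems of the current block.

Define
$$\begin{aligned}
Z_1&=\sum_k\exp\big(\eta(\hat L_k-G)+2\eta(L_k-g)\big),\\
Z_2&=\sum_k\exp\big(\eta(\hat L_k-G)+2\eta(b_k-L_k)\big),\\
Z_3&=\sum_k\exp\big(\eta(r_k-\hat L_k-b_k)\big).
\end{aligned}$$
Let $\chi$ be the indicator that every application of Theorem 3 so far had its outcome in $\mathcal G$. Put $z_l=\mathbb E[\chi\langle Z_l\rangle]$, where $\langle\cdot\rangle$ refers to the memory state given the classical history. Initially $z_l=m$.

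**A window multiplies each $z_l$ by at most $e^{C\eta}$.** For $Z_2$ and $Z_3$, apply (8) to each term to account for the sampler. Each subsequent round adds an increment of norm $O(\eta)$ to the exponent. This increment depends only on the new system and its role, and has mean zero. By Fact 1, the rounds of the window contribute a factor of at most $e^{C\eta^2W}$.

For $Z_1$, condition on the sampled pair $(i,j)$. The rest of the window involves only new systems and new randomness. It multiplies the expectation of the $k$th term by
$$\mathbb E\big[e^{-2\eta R}\langle e^{2\eta\Delta L_k}\rangle\big]\le\big(\mathbb Ee^{-4\eta R}\big)^{1/2}\big(\mathbb E\langle e^{4\eta\Delta L_k}\rangle\big)^{1/2}\le e^{C\eta}c_{ijk}.$$
Here $\Delta L_k$ is the increment of $L_k$ over the window, and we used Lemma 4 and Fact 1. The adversary is oblivious, so the rewards $R_k$ do not depend on the sampled pair. Hence (9) holds, and (10) gives the claim.

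**The end of a block.** The inequality between arithmetic and geometric means, applied to commuting operators in each term, gives
$$\sum_k\exp\big(\eta(\hat L_k-G)+\eta(b_k-g)\big)\le\tfrac12(Z_1+Z_2).\tag{12}$$
Neither the left side nor $Z_3$ acts on the discarded systems.

Given the history, the role-3 systems are still in their original product state, uncorrelated with the rest of the memory. Part 2 of Theorem 3 with $\lambda=\pm3\eta$ therefore lets us replace $b_k$ by $3(y_k+F_k)$, both on the left side of (12) and in $Z_3$. The cost is a factor $e^{C\eta^2n}$. The resulting operators are exactly the potentials $Z_1=Z_2$ and $Z_3$ at the start of the next block.

**Conclusion.** At the end of the run, each $z_l$ is at most $me^{C\eta^2T}\le m^{C+1}$. One more use of the mean inequality gives $\sum_ke^{\eta(r_k-G)/2}\le(Z_1+Z_3)/2$. Hence
$$\mathbb E\big[\chi\,e^{\eta\,\mathrm{Reg}/2}\big]\le m^{C+1}.$$
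Moreover, $\Pr(\chi=0)\le(T/n)(mn)^{-4}\le1/(2mT)$. Markov's inequality gives the bound in probability. Integrating the tail, and using $\mathrm{Reg}\le T$ when $\chi=0$, gives the bound in expectation. ∎

## V. Short horizons

For short horizons we measure the data on dyadic blocks, and compensate for the bias of the estimates by giving recent blocks slightly more weight.

### A. Estimating the rewards of one block

Let $\theta$ have a finitely supported law $\mu$, and let it specify full-rank states $\rho_s^\theta$ of systems $B_1,\dots,B_n$. Write $f_s^\theta(k)=\mathrm{Tr}[\rho_s^\theta E_{s,k}]$. For $S\subseteq[n]$, let $\rho_S^\theta=\bigotimes_{s\in S}\rho_s^\theta$ and $\omega=\mathbb E\rho_S^\theta$. The operators
$$M_\theta=\mu(\theta)\int_0^\infty(\omega+v)^{-1}\rho_S^\theta\,(\omega+v)^{-1}dv$$
form a measurement on $B_S$. Its outcome $\theta'$ has law $\mu$, since $\mathrm{Tr}[\omega M_\theta]=\mu(\theta)$.

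The next lemma is a form of the recovery inequality [17], as used in [8]. We include the short proof.

**Lemma 5.** *Let $J\in[m]$ be drawn from a distribution determined by $\theta$. For $s\notin S$,*
$$\mathbb E[f_s^\theta(J)-f_s^{\theta'}(J)]\le\sqrt{I(J:B_s|B_S)/2}.$$

*Proof.* Let $p^\theta(b|j)$ be the outcome distribution of $\{E_{s,j},\mathbf 1-E_{s,j}\}$ on $\rho_s^\theta$. Put
$$\omega_j=\mathbb E[1_{J=j}\rho_S^\theta],\qquad A_{jb}=\mathbb E[1_{J=j}\,p^\theta(b|j)\rho_S^\theta],\qquad A'_{jb}=\mathbb E[p^\theta(b|j)\rho_S^\theta],$$
and omit vanishing terms. Data processing, applied separately for each $j$, gives
$$I(J:B_s|B_S)\ge\sum_{j,b}\mathrm{Tr}\,A_{jb}\big(\ln A_{jb}-\ln A'_{jb}-\ln\omega_j+\ln\omega\big).$$
By the Gibbs variational principle and Fact 4, the right side is at least $D(P\|P')$, where
$$P(j,b)=\mathbb E[1_{J=j}\,p^\theta(b|j)],\qquad P'(j,b)=\mathbb E[1_{J=j}\,p^{\theta'}(b|j)].$$
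Pinsker's inequality concludes the proof. ∎

For a strictly positive distribution $\pi$ on $[m]$ and $\beta\in[1/2,1]$, define
$$\Phi(v)=\beta\ln\sum_k\pi_ke^{v_k/\beta}=\max_q\{q\cdot v-\beta D(q\|\pi)\},\qquad\pi^v_k\propto\pi_ke^{v_k/\beta}.$$
Jensen's inequality and Fact 1 show that a sum $v$ of $n$ independent vectors in $[0,b]^m$ satisfies
$$\mathbb E\Phi(v)\le\Phi(\mathbb Ev)+nb^2/4.\tag{13}$$

**Lemma 6.** *Fix $\pi,\beta$, as well as $\gamma\in(0,1]$ and $\lambda>0$. There is a measurement with outcome $y\in\mathbb R^m$ such that, for every product state and every distribution $q$,*
$$\mathbb E\big[\Phi(y)-\Phi(r)+q\cdot(r-y)-\gamma D(q\|\pi^y)\big]\le3\lambda^2n/\gamma,\qquad r=\lambda\sum_sf_s.$$

*Proof.* The expression in brackets is continuous in the states, in $q$ and in $y\in[0,2\lambda n]^m$. Pass to fine finite nets and apply the minimax theorem. It then suffices to achieve $2\lambda^2n/\gamma$ on average, for every finitely supported prior on $\theta=(\rho_1,\dots,\rho_n,q)$ with full-rank states. Let $J\sim q$.

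Draw $u\in[0,1/2]$ with density $8u$, and include each system in $S$ independently with probability $u$. Measure $\theta'$ and output
$$y=\frac\lambda{1-u}\sum_{s\notin S}f_s^{\theta'}.$$
The triples $(u,S,\theta')$ and $(u,S,\theta)$ have the same law. So (13) gives $\mathbb E[\Phi(y)-\Phi(r)]\le\lambda^2n$.

Let $h(u)=\mathbb E_S\,\mathsf H(J|B_S)-\mathsf H(J|\theta)\ge0$. Given $(u,S)$, the distribution $\pi^y$ is a function of $\theta'$. Hence
$$\mathbb E[D(q\|\pi^y)\mid u]\ge\mathbb E_S\,\mathsf H(J|\theta')-\mathsf H(J|\theta)\ge h(u).$$
Differentiating the polynomial $h$ gives
$$-h'(u)=\frac1{1-u}\,\mathbb E_S\sum_{s\notin S}I(J:B_s|B_S).$$
Lemma 5 and the inequality $\lambda\sqrt{I/2}\le\gamma uI/2+\lambda^2/(4\gamma u)$ now yield
$$\mathbb E[q\cdot(r-y)\mid u]\le-\frac{\gamma u}2h'(u)+\frac{\lambda^2n}{4\gamma u}.$$
Integrating by parts against the density $8u$ bounds the average of the right side by $\gamma\,\mathbb Eh(u)+\lambda^2n/\gamma$. Combining the three estimates proves the lemma. ∎

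### B. Proof of Theorem 2

Pad the horizon to $T=2^K$ with $K\ge1$, and put $\gamma=1/(2K)$.

**Algorithm 3.** Give each system an independent uniform label in $\{0,\dots,K-1\}$. Start with $\pi_0$ uniform and $\beta_0=1$.

1. In round $c$, play an index drawn from $\pi_{c-1}$.
2. If $c<T$, let $2^l$ be the largest power of two dividing $c$, and put $a=c-2^l$.
3. Apply Lemma 6 to the systems in $(a,c]$ with label $l$, using $\pi_a,\beta_a,\gamma$ and $\lambda=\eta K$.
4. Set $\pi_c=\pi_a^y$ and $\beta_c=\beta_a-\gamma$.

Each system is measured at most once, and every $\beta_c$ lies in $[1/2,1]$. Write $\Phi_a$ for the function $\Phi$ with parameters $\pi_a,\beta_a$.

Consider a dyadic interval with left endpoint $a$ and midpoint $c=a+2^l$. Let $r$ and $r'$ be $\eta$ times the total reward vectors of its two halves. Let $q$ attain the maximum that defines $\Phi_a(r+r')$. We have
$$\Phi_c(r')\ge q\cdot r'-(\beta_a-\gamma)D(q\|\pi_c),\qquad\beta_aD(q\|\pi_c)=\beta_aD(q\|\pi_a)-q\cdot y+\Phi_a(y).$$
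Consequently,
$$\Phi_a(r+r')-\Phi_a(r)-\Phi_c(r')\le\Phi_a(y)-\Phi_a(r)+q\cdot(r-y)-\gamma D(q\|\pi_c).\tag{14}$$

Both $\pi_a$ and $q$ are independent of the labels and systems after time $a$. Let $\tilde r=\eta K\sum_sf_s$, summed over the systems used in step 3. Then $\mathbb E\tilde r=r$, and the expected number of these systems is $2^l/K$.

Lemma 6 bounds the expectation of the right side of (14), with $\tilde r$ in place of $r$, by $6\eta^2K^22^l$. By (13), restoring $r$ costs at most $\eta^2K^22^l/4$.

Sum (14) over all dyadic intervals of length at least two. The left sides telescope, and the numbers $2^l$ sum to $KT/2$. Fact 1 also gives $\Phi_{t-1}(\eta f_t)\le\eta\,\pi_{t-1}\cdot f_t+\eta^2/4$. Therefore
$$\eta\max_k\sum_tf_t(k)-\ln m\le\Phi_0\Big(\eta\sum_tf_t\Big)\le\eta\,\mathbb E\sum_tf_t(k_t)+4\eta^2TK^3.$$
Optimizing $\eta$ gives $\mathbb E\,\mathrm{Reg}\le4\sqrt{TK^3\ln m}$. Use this learner when $T<(c_0\ln m)^{c_0}$, in which case $K=O(\ln\ln8m)$. Use Theorem 1 otherwise. ∎

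## VI. Examples

**Quantum circuits.** Suppose that an infinite class has a $1/T$-net of size $m$ in the metric $\sup_x\|\Pi(x)-\Pi'(x)\|$. Running our learners on the net adds at most 1 to the regret.

For example, take the class $\{U\Pi(x)U^\dagger\}$ considered in [1], where $U$ consists of $N$ two-qubit gates in a fixed layout. Approximating each gate gives $\ln m=O(N\log(2NT))$. The expected regret against an oblivious adversary is then $O(\sqrt{TN\log T})$, once $T$ exceeds a fixed polynomial in $N$.

**A class that needs quantum memory.** The following bound combines the standard bandit argument [3] with the single-copy technique of [18].

**Proposition 1.** *There are $m$ projectors for which every learner that measures each system on arrival, and keeps only classical data, has worst-case expected regret at least $\min\{T,\sqrt{mT}\}/32$.*

*Proof.* Let $\gamma_1,\dots,\gamma_m$ be anticommuting Hermitian unitaries in dimension $d$, and let $\Pi_k=(\mathbf 1+\gamma_k)/2$. Put $\epsilon=\frac14\min\{1,\sqrt{m/T}\}$. Let $P_j$ be the law of the transcript when every state is $(\mathbf 1+\epsilon\gamma_j)/d$, and let $P_0$ correspond to $\mathbf 1/d$.

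For a nonzero measurement effect $E$, the numbers $b_j=\mathrm{Tr}[E\gamma_j]/\mathrm{Tr}E$ satisfy $\sum_jb_j^2\le1$. Under $P_0$ they have mean zero over the outcome. The chain rule and the bound $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$ give $\sum_jD(P_0\|P_j)\le\epsilon^2T$.

By Pinsker's inequality, the expected fraction of rounds in which $j$ is played under $P_j$, averaged over $j$, is at most $1/m+\epsilon\sqrt{T/(2m)}\le3/4$. Every other round costs $\epsilon/2$. ∎
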